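\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bs}{\mathcal B_\pi^\star}
\newcommand{\Ps}{P_\pi^\star}
\newcommand{\hw}{\widehat\omega}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}
\newcommand{\hel}{\mathsf h}
\newcommand{\Cal}{\mathrm{Cal}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Isotonic Bellman Calibration without Boundedness or Finite Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic Bellman calibration post-processes an estimated occupancy ratio so
that, given its own value, it agrees on average with its adjoint Bellman image.
Van der Laan and Kallus bound the calibration error of this method by
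$N^{-1/3}$ times logarithmic factors, where $N$ is the calibration sample size.
Besides coverage, they assume two almost-sure properties of the random output:
the iterates are bounded, and the calibration function has controlled total
variation. We remove both assumptions. For the same algorithm, run for
logarithmically many iterations on transition and initial samples of comparable
size, we obtain the same rate under their coverage condition alone, with a
smaller power of the logarithm. A Hellinger version needs only absolute
continuity. The main step is a bound on the number of fitted levels: for
arbitrary dynamics, $n$ transitions produce $\widetilde O(n^{1/3})$
non-negligible levels with high probability. As a special case, the
distribution-free calibration rate of binary isotonic regression improves from
$\widetilde O(n^{-1/6})$ to $\widetilde O(n^{-1/3})$. We also prove an $L^1$
oracle inequality for the unconstrained algorithm. Examples show that the
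exponent $1/3$ is sharp and that the two sample sizes cannot be left unrelated.
\end{abstract}

\section{Introduction}

The discounted occupancy ratio turns averages over offline data into averages
under a target policy \citep{liu2018}. It is identified by a fixed-point
equation and has no observed labels, so estimates of it can be badly scaled
even when they rank states well. To repair such estimates, \citet{vk}
introduced \emph{isotonic Bellman calibration}, which iterates an empirical
adjoint Bellman update over monotone transformations of the initial estimate.

Their main theorem bounds the $L^2$ calibration error by a multiple of
$N^{-1/3}\log^{17/2}N$, plus confidence and iteration terms. It has three
hypotheses. The first is a coverage condition on the Markov decision process
(MDP). The other two concern the output of the algorithm: almost surely, all
iterates must be $O(\log N)$, and the truncated calibration function of the
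last iterate must have total variation $O(\log N)$. The variation condition
involves the unknown dynamics and a data-dependent partition, so it is hard to
check. The boundedness condition, read literally, fails for large $N$ whenever
the initial estimate has a continuous distribution
(Section~\ref{sec:cal}). This leaves open whether calibration is a property of
the algorithm or of favorable instances.

We show that neither condition on the output is needed. Our approach is to
count the levels of the fitted step function. Each boundary between two levels
is a global minimizer of a cumulative balance process, so many levels require
many ties among the minima of that process. Sampling noise should break such
ties. Two features make this hard to prove. Each transition moves the process
at two places, its origin and its destination, so the increments are dependent.
The sizes of these moves are also fitted from the same data. We freeze the
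weights on a finite net and use discounting to show that the effect at the
destinations cannot cancel the effect at the origins.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.25em]
\item We prove \textbf{calibration under coverage alone}, at rate
$N^{-1/3}\log^6N$ (Theorem~\ref{thm:main}). Without quantitative coverage, the
same exponent holds in Hellinger distance with an observable prefactor
(Theorem~\ref{thm:hellinger}).

\item We prove a \textbf{distribution-free bound on the number of fitted
levels} (Theorem~\ref{thm:levels}). Up to logarithms, it also confirms the
conjectured order $n^{1/3}$ for binary isotonic regression
(Corollary~\ref{cor:binary}).

\item We give \textbf{an accuracy guarantee and lower bounds} for the same
unconstrained algorithm (Theorem~\ref{thm:oracle} and
Proposition~\ref{prop:lower}).
\end{enumerate}

\subsection{Related work}

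\paragraph{Occupancy ratios and Bellman calibration.}
Occupancy ratios can be estimated by minimax balancing
\citep{liu2018,nachum2019} or by the fitted recursion \textsc{FORE}
\citep{fore}. The calibration criterion, the algorithm and its exact empirical
balance identity are all due to \citet{vk}; our contribution is the analysis.
\citet{vlearn} and \citet{morimura} study Bellman calibration of value
functions.

\paragraph{Isotonic calibration.}
Cube-root calibration rates are known under bounded-variation conditions
\citep{van2023,van2025}. For binary outcomes with no such condition,
\citet{rbrs} bound the expected calibration error by
$O(n^{-1/6}\sqrt{\log n})$. They pass from the number of levels to the
calibration error through concentration over intervals, and we follow their
reduction in Lemma~\ref{lem:bridge}. Their count of levels is deterministic and
of order $n^{2/3}$, sharpening a bound of \citet{dimitriadis}. They conjecture
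the order $n^{1/3}$ for i.i.d.\ data, as do \citet{allen}. The deterministic
count uses the fact that fitted values are fractions with small denominators,
which is not true of Bellman iterates.

\paragraph{Vertices of convex minorants.}
The order $n^{1/3}$ is known for well-specified Gaussian isotonic regression
\citep{meyer} and for the Grenander estimator of a smooth, strictly decreasing
density \citep{groeneboom}. We need a bound that allows arbitrary drift,
dependent increments and fitted weights. The approximate minimizers that we
count resemble the contact points of Lipschitz minorants \citep{abramson}, and
our bound on ties is in the spirit of Littlewood--Offord inequalities
\citep{erdos}.

\section{Occupancy ratios and Bellman calibration}

Let $\nu$ be the offline distribution of a state--action pair $X$. A target
policy $\pi$ induces an initial distribution $\mu_{0,\pi}$ and a transition
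kernel $P_\pi$ on such pairs. Fix $\gamma\in[0,1)$ and put $H=(1-\gamma)^{-1}$.
We assume throughout that $\mu_{0,\pi}\ll\nu$ and $\nu P_\pi\ll\nu$, so that
\[
 \omega_0=\frac{d\mu_{0,\pi}}{d\nu},\qquad
 \Ps\omega=\frac{d\{(\omega\nu)P_\pi\}}{d\nu},\qquad
 \Bs\omega=(1-\gamma)\omega_0+\gamma\Ps\omega
\]
are defined. The adjoint Bellman operator $\Bs$ is a $\gamma$-contraction on
$L^1(\nu)$, and its fixed point is the occupancy ratio $w_\pi$. We write
$\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1(\nu)$ and $L^2(\nu)$ norms.

A weight $\omega\ge0$ has calibration function
$\Gamma_\omega(t)=\E_\nu\{\Bs\omega(X)\mid\omega(X)=t\}$. Its $L^2$ and
Hellinger calibration errors are
\[
 \Cal_2(\omega)=\|\Gamma_\omega\circ\omega-\omega\|_2,\qquad
 \Cal_{\rm H}(\omega)=\|\sqrt{\Gamma_\omega\circ\omega}-\sqrt\omega\|_2 .
\]
The first is the criterion of \citet{vk}. The second controls the Bellman
imbalance against all bounded functions of $\omega$, because Cauchy--Schwarz
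gives
$\|\Gamma_\omega\circ\omega-\omega\|_1\le2(1\vee\E_\nu\omega)^{1/2}\Cal_{\rm H}(\omega)$.

\section{The fitted isotonic recursion}

We condition on an initial estimate $\widehat w_\pi$ fitted on separate data.
It may be any real measurable function. We observe $n$ i.i.d.\ transitions
$(X_i,X_i^+)$ with $X_i\sim\nu$ and $X_i^+\mid X_i\sim P_\pi(\cdot\mid X_i)$.
Independently, we observe $m$ i.i.d.\ draws $X_{0,j}\sim\mu_{0,\pi}$. The
\emph{scores} $T_i,T_i^+,T_{0,j}$ are the values of $\widehat w_\pi$ at these
points, and we identify a function $v$ of the score with
$v\circ\widehat w_\pi$. Write $P_nv=n^{-1}\sum_iv(T_i)$ and
$\|v\|_{n,1}=P_n|v|$. For $A\subseteq\mathbb R$, define
\[
 \hp_v(A)=P_n(v\one_A),\qquad
 \hq_v(A)=\frac{1-\gamma}{m}\sum_{j=1}^m\one_A(T_{0,j})
          +\frac\gamma n\sum_{i=1}^nv(T_i)\one_A(T_i^+).
\]
The population versions are $p_v(A)=\E_\nu(v\one_A)$ and
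$q_v(A)=\E_\nu(\one_A\Bs v)$.

Let $t_1<\dots<t_d$ be the distinct values of the $T_i$, and let
$t_0=-\infty$. Put $I_j=(t_{j-1},t_j]$ for $j<d$ and $I_d=(t_{d-1},\infty)$.
We use Algorithm~1 of \citet{vk} in the form derived in their Appendix~A.
Start from $\hw^{(0)}\equiv1$. Given $\hw^{(k)}$, set
\[
 a_j=\hp_1(I_j),\qquad b_j=\hq_{\hw^{(k)}}(I_j).
\]
Let $u_1\le\dots\le u_d$ be the isotonic regression of $(b_j/a_j)$ with weights
$(a_j)$, and let $\hw^{(k+1)}=u_j$ on $I_j$. The convex-minorant
characterization of isotonic regression \citep[Chapter~1]{rwd} gives
\begin{equation}\label{eq:kkt}
 \sum_{l\le j}(b_l-a_lu_l)\ge0,\qquad
 \text{with equality if $j=d$ or $u_j<u_{j+1}$.}
\end{equation}
In particular, $P_n\hw^{(k)}=1$ and $0\le\hw^{(k)}\le n$.

\begin{lemma}[Convergence on every sample]\label{lem:contraction}
For all $K\ge1$, $\|\hw^{(K)}-\hw^{(K-1)}\|_{n,1}\le2\gamma^{K-1}$.
\end{lemma}

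Call $K$ \emph{converged} if $\|\hw^{(K)}-\hw^{(K-1)}\|_{n,1}\le n^{-3}$. This
is an observable stopping rule. By the lemma, every $K\ge1+H\log(2n^3)$
satisfies it.

\section{Finite-sample guarantees}

Throughout, $C$ and $c$ are positive universal constants that may change from
line to line. For $\delta\in(0,1)$, put
\[
 N=n\wedge m,\qquad \varrho=n/N,\qquad \Lambda=\log(en/\delta).
\]
All proofs are in Appendix~\ref{app}.

\subsection{Bellman calibration error}\label{sec:cal}

Let $\|Z\|_{\psi_1}=\inf\{s>0:\E_\nu e^{|Z|/s}\le2\}$. We use one condition.

\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*,leftmargin=2.2em]
\item\label{A1}\textit{Subexponential coverage.}
$\|\omega_0\|_{\psi_1}\le K_0$, and $\|\Ps v\|_{\psi_1}\le K_+\E_\nu v$ for
every bounded nondecreasing function $v\ge0$ of the score.
\end{enumerate}
This is Condition A1 of \citet{vk} in homogeneous form. Their supremum runs
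over monotone weights with mass in $[1/2,2]$ and arbitrarily large envelopes,
so it includes $v/\E_\nu v$. The condition holds if the initial and transition
densities relative to $\nu$ are bounded.

\begin{theorem}[Bellman calibration under coverage alone]\label{thm:main}
Assume Condition~\ref{A1}, put $\kappa=1+K_0+K_+$, and let
$N\ge C\kappa^2\Lambda^2$. With probability at least $1-\delta$, every
converged $K$ satisfies
\[
 \Cal_2(\hw^{(K)})\le C\kappa\left\{
   \varrho^{1/6}\Lambda^6\Bigl(\frac HN\Bigr)^{1/3}
   +\varrho\,\Lambda^{5/2}\frac{H}{\sqrt N}\right\}.
\]
\end{theorem}

For fixed $\gamma$, $n=O(m)$ and $\delta\ge N^{-O(1)}$, the bound is
$O(N^{-1/3}\log^6N)$. Compared with Theorem~5.1 of \citet{vk}, it drops their
boundedness condition A2 and their variation condition A3. It lowers the power
of the logarithm from $17/2$ to $6$, and the power of the coverage constants
from $8$ to $1$.

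The comparison has limits. Our bound is for converged iterates, depends on $H$,
and has a higher power of $\log(1/\delta)$. It also depends on $\varrho$. One
can always make $\varrho=1$, without changing $N$, by using only $N$ of the
transitions. Section~\ref{sec:lower} shows that some dependence on $\varrho$ is
necessary under Condition~\ref{A1} alone.

To see why removing boundedness matters, suppose the score has no atoms under
$\nu$. Choose $t$ with $\nu(\widehat w_\pi\le t)>0$ and
$\mu_{0,\pi}(\widehat w_\pi>t)>0$. With positive probability, all $T_i\le t$
and all $T_{0,j}>t$. Then $\hw^{(1)}\ge b_d/a_d\ge(1-\gamma)n$ on $(t,\infty)$.
So no logarithmic envelope holds almost surely. Our proof instead shows that,
with high probability, the iterates put little mass above a logarithmic level.

Condition~\ref{A1} can itself be dropped if we use Hellinger distance and pay
for the largest fitted weight, which is observed.

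\begin{theorem}[Calibration without quantitative coverage]\label{thm:hellinger}
With probability at least $1-\delta$, every converged $K$ satisfies
\[
 \Cal_{\rm H}(\hw^{(K)})\le
 C\Bigl\{\max_{i\le n}\hw^{(K)}(T_i)\Bigr\}^{1/2}
 \varrho^{1/6}\Lambda^5\Bigl(\frac HN\Bigr)^{1/3}.
\]
\end{theorem}

\subsection{The number of fitted levels}

Both theorems rest on the next result. Let $J_K$ be the number of distinct
values of $\hw^{(K)}$ that are at least $1/n$. The smaller values carry total
mass at most $1/n$.

\begin{theorem}[Distribution-free level bound]\label{thm:levels}
For every MDP, every score and all $n,m\ge1$, with probability at least
$1-\delta$, every converged $K$ satisfies
\[
 J_K\le C\Lambda^9(H^2n)^{1/3}.
\]
\end{theorem}

The argument for $\gamma=0$ also covers ordinary isotonic calibration, with the
two classes playing the roles of the two samples.

\begin{corollary}[Binary isotonic regression]\label{cor:binary}
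Let $(T_i,Y_i)_{i\le n}$ be i.i.d.\ from any law on $\mathbb R\times\{0,1\}$.
Let $\widehat f$ be their isotonic regression, extended to a nondecreasing
function on $\mathbb R$ that takes only the fitted values. With probability at
least $1-\delta$, $\widehat f$ has at most $C\Lambda^9n^{1/3}$ values and
\[
 \bigl\|\E\{Y\mid\widehat f(T)\}-\widehat f(T)\bigr\|_{L^2}
 \le C\Lambda^5n^{-1/3}.
\]
Here $(T,Y)$ is a new observation and $\widehat f$ is held fixed.
\end{corollary}

The $L^2$ error dominates the expected calibration error. The corollary
therefore improves the exponent $1/6$ of \citet{rbrs} to $1/3$, and it proves
their conjecture on the number of levels up to logarithmic factors.

\subsection{Accuracy of the unconstrained estimator}

Calibration does not by itself imply accuracy: the constant weight $1$ is
perfectly calibrated. Theorem~5.2 of \citet{vk} gives a KL oracle inequality
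for a box-constrained variant of the algorithm, under coverage and a lower-tail
condition on $w_\pi$. In the weaker $L^1$ distance, which controls value error
for bounded rewards, we need neither the constraints nor these conditions.

\begin{theorem}[$L^1$ oracle inequality]\label{thm:oracle}
For every fixed $K\ge1$,
\[
 \E\|\hw^{(K)}-w_\pi\|_1\le C\gamma^K
 +CH\inf_v\bigl\{\|v-w_\pi\|_1+(1+\|v\|_\infty)N^{-1/3}\bigr\},
\]
where $v\ge0$ ranges over bounded nondecreasing functions of the score.
\end{theorem}

\section{Sharpness and unequal sample sizes}\label{sec:lower}

\begin{proposition}[Lower bounds for the algorithm]\label{prop:lower}
In each case below there are a finite MDP and a score, with initial and
transition densities at most $2$, for which the stated bound holds for all
$K\ge1$ with probability at least $1/2$.
\begin{enumerate}[label=(\alph*)]
\item For any $\gamma$ and any sufficiently large $n=m$,
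$\Cal_2(\hw^{(K)})\ge c(1-\gamma)N^{-1/3}(\log N)^{-1/6}$.
\item For $\gamma=1/2$, any sufficiently large $m$ and all $n\ge n_0(m)$,
$\Cal_2(\hw^{(K)})\ge c(N\log N)^{-1/4}$.
\end{enumerate}
\end{proposition}

Part (a) shows that the exponent in Theorem~\ref{thm:main} is sharp for this
algorithm. Part (b) shows that the bound of \citet{vk}, which depends on the
sample sizes only through $N$, is false under Condition~\ref{A1} alone when
$n\gg m$. A very large transition sample lets the algorithm isolate sets that
the initial sample has missed. Discarding transitions can then improve
calibration.

\section{Conclusion}

With comparable sample sizes, isotonic Bellman calibration attains the
cube-root rate with no assumption on its own output. Sampling noise limits the
number of fitted levels, and discounting prevents the dynamics from cancelling
that noise. We have not optimized the logarithmic factors. The sharp dependence
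on $H$ and $n/m$ remains open, as does the extension to dependent trajectories.

\appendix
\section{Proofs for the finite-sample analysis}\label{app}

We begin with concentration tools and deterministic facts about the update. We
then prove the level bound and derive the calibration results from it. The
oracle inequality and the lower bounds come last.

\subsection{Empirical-process tools}

For $a,b\ge0$, put $\hel(a,b)=(\sqrt a-\sqrt b)^2$. Then $\sqrt\hel$ is a
metric, $\hel(a,b)\le|a-b|$, and $a\le2b+2\hel(a,b)$. By Cauchy--Schwarz,
$\hel(\int f,\int g)\le\int\hel(f,g)$ for $f,g\ge0$ and any measure.

We use the relative Vapnik--Chervonenkis inequalities
\citep[Theorem~5.1]{bbl}. Let a class of sets have shatter function
$\mathbb S$, and let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from
$P$. With probability at least $1-\delta$, every set $A$ in the class satisfies
\begin{equation}\label{eq:vc}
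 \hel\{P(A),P_n(A)\}\le\frac{\{P(A)-P_n(A)\}^2}{P(A)\vee P_n(A)}
 \le\frac{4\log\{8\,\mathbb S(2n)/\delta\}}n ,
\end{equation}
where $0/0=0$.

\begin{lemma}[Weighted interval deviations]\label{lem:dev}
Let $\epsilon=C\Lambda/N$ with $C\ge1$ large enough. With probability at least
$1-\delta/2$, for all intervals $I$ and all bounded nondecreasing $v\ge0$,
\[
 \hel\{p_v(I),\hp_v(I)\}\le\|v\|_\infty\epsilon,\qquad
 \hel\{q_v(I),\hq_v(I)\}\le(1\vee\|v\|_\infty)\epsilon .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:vc} to rectangles for $(T_i,T_i^+)$ and to intervals for
$T_{0,j}$. Both classes have polynomial shatter functions, and
$x^{-1}\log(ex/\delta)$ decreases on $[1,\infty)$, so both bounds are at most
$\epsilon$. Now write $v=\int_0^{\|v\|_\infty}\one\{v>s\}\,ds$. Each set
$\{v>s\}$ is an interval, so the integral inequality for $\hel$ gives the
claim.
\end{proof}

If $\|Z\|_{\psi_1}\le s$, then $\nu(Z>t)\le2e^{-t/s}$. Integrating gives, for
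$t\ge0$,
\begin{equation}\label{eq:tail}
 \E_\nu(Z-t)_+\le2se^{-t/s},\qquad \|(Z-t)_+\|_2\le2se^{-t/(2s)} .
\end{equation}

\subsection{Deterministic properties of the update}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
We use the argument of \citet{ct}. The map $b\mapsto u$ preserves order, by the
min--max formula for isotonic regression, and $\sum_ja_ju_j=\sum_jb_j$. Let
$u,u',u''$ be the fits for $b$, $b'$ and $b\vee b'$. Then
\[
 \sum_ja_j(u_j-u_j')_+\le\sum_ja_j(u_j''-u_j')=\sum_j(b_j-b_j')_+ .
\]
Exchanging $b$ and $b'$ and adding gives
$\sum_ja_j|u_j-u_j'|\le\sum_j|b_j-b_j'|$. Moreover,
$\sum_j|\hq_v(I_j)-\hq_{v'}(I_j)|\le\gamma\|v-v'\|_{n,1}$. So the update is a
$\gamma$-contraction in $\|\cdot\|_{n,1}$. Finally,
$\|\hw^{(1)}-\hw^{(0)}\|_{n,1}\le2$.
\end{proof}

\begin{lemma}[One-sided comparison]\label{lem:compare}
Let $v\ge0$ be nondecreasing with at most $s$ values, and put
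$D_k=P_n(\hw^{(k)}-v)_+$. For each $k$ there is a union $A$ of at most $s$
intervals such that
\[
 D_{k+1}\le\gamma D_k+\hq_{\hw^{(k)}\wedge v}(A)-\hp_v(A).
\]
\end{lemma}

\begin{proof}
Let $u_j$ be the values of $\hw^{(k+1)}$, and let $A$ be the union of the $I_j$
with $u_j>v(t_j)$. Consider a maximal run of such indices. It ends at $d$ or
just before an increase of $v$, so there are at most $s$ runs. It starts at $1$
or just after an increase of $u$, so \eqref{eq:kkt} gives
$\sum a_ju_j\le\sum b_j$ over the run. Hence
$D_{k+1}\le\hq_{\hw^{(k)}}(A)-\hp_v(A)$. Replacing $\hw^{(k)}$ by
$\hw^{(k)}\wedge v$ lowers the first term by at most $\gamma D_k$.
\end{proof}

\subsection{Proof of the level bound}\label{app:levels}

Theorem~\ref{thm:levels} is a special case of the following statement.

\begin{proposition}\label{prop:levels}
With probability at least $1-\delta$, the following holds for all
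$0\le u_1\le\dots\le u_d\le n$ and all $\omega^-\ge0$. Let $\omega=u_j$ on
$I_j$. Suppose that $\|\omega-\omega^-\|_{n,1}\le n^{-3}$ and that
\eqref{eq:kkt} holds for $j<d$ with $b_j=\hq_{\omega^-}(I_j)$. Then $\omega$
has at most $C\Lambda^9(H^2n)^{1/3}$ distinct values in $[1/n,n]$.
\end{proposition}

We condition on the initial sample throughout this subsection.

\paragraph{Uniform coordinates.}
Let $F$ be the distribution function of $T_i$, and put $\sigma(t)=nF(t-)$. With
independent $V_i\sim\mathrm{Unif}[0,1]$, define
\[
 U_i=\sigma(T_i)+nV_i\{F(T_i)-F(T_i-)\},\qquad U_i^+=\sigma(T_i^+).
\]
The pairs $(U_i,U_i^+)$ are i.i.d., and $U_i$ is uniform on $[0,n]$. Almost
surely, for all $i$ and $t$,
\begin{equation}\label{eq:order}
 t\le T_i\iff\sigma(t)\le U_i .
\end{equation}
The forward implication is clear. If $t>T_i$, then
$\sigma(t)\ge nF(T_i)\ge U_i$. Equality throughout would make $U_i/n$ one of
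the countably many values that $F$ takes on a nondegenerate interval, which has
probability zero. In particular, $T_i<T_l$ implies $U_i<U_l$.

Let $Q_0=(1-\gamma)(n/m)\sum_j\delta_{\sigma(T_{0,j})}$. For a function $v\ge0$
on $[0,n]$, define
\[
 Q_v=Q_0+\gamma\sum_iv(U_i)\delta_{U_i^+},\qquad
 R_v=\sum_iv(U_i)\delta_{U_i},\qquad
 S_v(x)=(Q_v-R_v)[0,x].
\]
Thus $S_v$ is the cumulative balance process with its weights frozen at $v$.

\begin{lemma}[Joint anti-concentration of minima]\label{lem:ties}
Fix $r\ge1$ and disjoint nonempty intervals $E_0,G_1,E_1,\dots,G_r,E_r$ in
$[0,n]$, listed from left to right, with $g_i=|G_i|>0$. Fix $\lambda>0$,
numbers $\tau_i\ge1$, and a bounded measurable $v\ge0$ with $v\ge\lambda/2$ on
every $G_i$. Put $\Phi_i=\inf_{E_i}S_v-\inf_{E_{i-1}}S_v$. Then
\[
 \Pr\bigl(|\Phi_i|\le\tau_i\lambda/H\text{ for all }i\bigr)
 \le e\sqrt n\prod_{i=1}^r\frac{40\tau_i}{\sqrt{g_i}} .
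\]
\end{lemma}

\begin{proof}
Replace the number of pairs by a Poisson variable with mean $n$. It equals $n$
with probability at least $1/(e\sqrt n)$, so it suffices to prove the bound
without that factor in the Poisson model. There, the pairs with $U\in G_i$ are
the first $\xi_i$ terms of an infinite i.i.d.\ sequence, where
$\xi_i\sim\mathrm{Poisson}(g_i)$. The counts, the sequences and the pairs with
$U\notin\bigcup_iG_i$ are independent. Condition on everything except the
counts. Then $\Phi$ is a function of $\xi\in\mathbb Z_{\ge0}^r$. Write
$|\cdot|_1$ for the $\ell^1$ norm on $\mathbb R^r$.

Let $\theta_i(\xi_i)$ be the sum of $v(U)$ over the pairs with $U\in G_i$.
Through $R_v$, these pairs lower $S_v$ by the constant $\theta_i(\xi_i)$ on
$E_i,\dots,E_r$, and have no effect on $E_0,\dots,E_{i-1}$. Therefore
\[
 \Phi_i(\xi)=\Psi_i(\xi)-\theta_i(\xi_i),
\]
where $\Psi$ is defined like $\Phi$, except that the pairs with
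$U\in\bigcup_iG_i$ are omitted from $R_v$.

Adding one such pair adds the nondecreasing function
$\gamma v(U)\one\{x\ge U^+\}$ to the process that defines $\Psi$. The infimum
over $E_i$ rises by an amount between the smallest and largest values of this
function on $E_i$. These amounts are nondecreasing in $i$ and lie in
$[0,\gamma v(U)]$. Hence $\Psi$ moves by at most $\gamma v(U)$ in $\ell^1$.
Adding and removing pairs one at a time gives
\[
 |\Psi(\xi)-\Psi(\xi')|_1\le\gamma\sum_i|\theta_i(\xi_i)-\theta_i(\xi_i')|.
\]
It follows that
\begin{equation}\label{eq:expand}
 |\Phi(\xi)-\Phi(\xi')|_1\ge(1-\gamma)\sum_i|\theta_i(\xi_i)-\theta_i(\xi_i')|
 \ge\frac{\lambda}{2H}|\xi-\xi'|_1 .
\end{equation}

Cover the box $\prod_i[-\tau_i\lambda/H,\tau_i\lambda/H]$ by at most
$\prod_i5\tau_i$ cubes of side $\lambda/(2H)$. By \eqref{eq:expand}, the
preimage of a cube has $\ell^1$ diameter at most $r$. It therefore has at most
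$2^r\binom{2r}r\le8^r$ points. Each point has probability at most
$\prod_ig_i^{-1/2}$, since the masses of a $\mathrm{Poisson}(g)$ law are at
most $g^{-1/2}$. Multiplying these three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
If $n\le8H\Lambda^5$, the trivial bound $n$ suffices. Otherwise, choose an even
integer $y_\star\ge2$ such that $L=2^{y_\star}$ satisfies
\[
 \tfrac12\{n/(H\Lambda^2)\}^{1/3}<\sqrt L\le\{n/(H\Lambda^2)\}^{1/3},
\]
and put $\eta=1/(H\sqrt L)$. Then $H\le n$, $y_\star\le C\Lambda$ and
$\eta\Lambda\le1/H$.

\medskip\noindent\emph{Step 1: boundaries between levels are minimizers.}
Put $\omega_i=\omega(T_i)$ and $\omega_i^-=\omega^-(T_i)$, and define
\[
 Q=Q_0+\gamma\sum_i\omega_i^-\delta_{U_i^+},\qquad
 R=\sum_i\omega_i\delta_{U_i},\qquad S(x)=(Q-R)[0,x].
\]
We may assume $d\ge2$. Let $z_j=\max\{U_i:T_i=t_j\}$ and take $x\le z_{d-1}$.
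If no $U_i$ is at most $x$, then $S(x)\ge0$. Otherwise, let the largest such
$U_i$ have score $t_j$, where $j<d$. By \eqref{eq:order},
\[
 Q[0,x]\ge n\sum_{l\le j}b_l,\qquad R[0,x]\le n\sum_{l\le j}a_lu_l,
\]
with equality in both when $x=z_j$. So \eqref{eq:kkt} gives $S\ge0$ on
$[0,z_{d-1}]$, and $S(z_j)=0$ whenever $u_j<u_{j+1}$.

Let $\lambda$ range over the numbers $2^s/n\le n$ with $s=0,1,\dots$. There are
at most $C\Lambda$ of them. For each, define the set of \emph{knots}
\[
 \mathcal K=\{z_j:j<d,\ u_j<u_{j+1},\ \lambda\le u_j<2\lambda\}.
\]
Every value of $\omega$ in $[1/n,n]$, except the largest, gives one knot for
one $\lambda$. It thus suffices to show that
$|\mathcal K|\le C\Lambda^8(H^2n)^{1/3}$ whenever $\mathcal K$ is nonempty. Let
$\overline{\mathcal K}=[\min\mathcal K,\max\mathcal K]$.

\medskip\noindent\emph{Step 2: freezing the weights.}
Divide $[0,n]$ into $\lceil2n^2/\delta\rceil$ equal bins. By a union bound and
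\eqref{eq:vc}, with probability at least $1-2\delta/3$, the $U_i$ lie in
distinct bins and every interval $I$ contains at most $2|I|+C\Lambda$ of them.
Call this event $\Omega_1$.

Let $\mathcal V$ consist of the nondecreasing functions $[0,n]\to[0,n]$ that
are constant on bins and take values in
$\{0\}\cup\{n^{-3}(1+\eta)^s:s=0,1,\dots\}$. This class is deterministic. There
are at most $C\Lambda/\eta$ permitted values, and a function is specified by
the first bin, if any, in which it reaches each of them. Hence
$\log|\mathcal V|\le C\Lambda^2/\eta$.

On $\Omega_1$, rounding each $\omega_i$ down gives a $v\in\mathcal V$ with
$v(U_i)\le\omega_i\le(1+\eta)v(U_i)+n^{-3}$. The weight at $\min\mathcal K$ is
at least $\lambda\ge n^{-3}$, so $v\ge\lambda/(1+\eta)\ge\lambda/2$ on
$\overline{\mathcal K}$. Since $\sum_i|\omega_i-\omega_i^-|\le n^{-2}$, every
interval $I$ satisfies
\[
 (1-\eta)Q(I)-2n^{-2}\le Q_v(I)\le Q(I)+n^{-2},\qquad
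 (1-\eta)R(I)-n^{-2}\le R_v(I)\le R(I).
\]
Take $z\in\mathcal K$ and $x\in\overline{\mathcal K}$, and let
$I=(x\wedge z,x\vee z]$. By Step~1, $Q(I)\ge R(I)$ if $x>z$, and $Q(I)\le R(I)$
if $x<z$. In both cases the last display gives
$S_v(x)-S_v(z)\ge-\eta R(I)-2n^{-2}$. We also have
$R(I)\le2\lambda(2|I|+C\Lambda)$ and $n^{-2}\le\lambda/H$. So, for a universal
$C_1\ge1$,
\begin{equation}\label{eq:lip}
 S_v(x)\ge S_v(z)-\frac{C_1\lambda}{H}\Bigl(1+\frac{|x-z|}{3\sqrt L}\Bigr)
 \qquad(z\in\mathcal K,\ x\in\overline{\mathcal K}).
\end{equation}

\medskip\noindent\emph{Step 3: a union bound over patterns.}
A \emph{pattern} consists of an integer $\ell\in[0,y_\star]$ and pairwise
nonadjacent intervals $E_0,\dots,E_r\subseteq[0,n]$, in increasing order, with
$r\ge1$. Each $E_i$ has the form $[a2^\ell,(a+1)2^\ell)$ with $a$ an integer.
Let $G_i$ be the interval between $E_{i-1}$ and $E_i$. Write its length as
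$g_i=l_i2^\ell=2^{y_i}$, where $l_i$ is a positive integer. Call the pattern
\emph{tied} for $(v,\lambda)$ if $v\ge\lambda/2$ on every $G_i$ and
\[
 \Bigl|\inf_{E_i}S_v-\inf_{E_{i-1}}S_v\Bigr|
 \le\frac{C_1\lambda}H\Bigl(1+\frac{g_i}{\sqrt L}\Bigr)\qquad\text{for all }i.
\]
Put $\phi(y)=\frac12\min(y,y_\star-y)$. By Lemma~\ref{lem:ties}, a fixed
pattern is tied for a fixed $(v,\lambda)$ with probability at most
$e\sqrt n\prod_i80C_12^{-\phi(y_i)}$.

Choose a positive integer $c_0$ with
$80C_12^{-c_0}\sum_{l\ge1}l^{-5/4}\le1/2$. Put $W=C_2\Lambda^2/\eta$ for a
large universal $C_2$, and consider the inequality
\begin{equation}\label{eq:budget}
 \sum_{i=1}^r\Bigl\{\phi(y_i)-\tfrac54(y_i-\ell)-c_0\Bigr\}\le W .
\end{equation}
A pattern that violates \eqref{eq:budget} is tied with probability at most
\[
 e\sqrt n\,2^{-W}\prod_{i=1}^r80C_12^{-c_0}l_i^{-5/4}.
\]
The products sum to at most $1$ over all $r\ge1$ and $l_1,\dots,l_r$. There are
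at most $Cn\Lambda^2|\mathcal V|$ choices of $(\ell,E_0,\lambda,v)$. So, for
$C_2$ large enough, there is an event $\Omega_2$ of probability at least
$1-\delta/3$ on which every pattern that is tied for some $v\in\mathcal V$ and
some $\lambda$ satisfies \eqref{eq:budget}. The rest of the proof is
deterministic on $\Omega_1\cap\Omega_2$.

\medskip\noindent\emph{Step 4: comparing scales.}
For an integer $y\ge0$, let $1+\mathcal N(y)$ be the largest size of a subset
of $\mathcal K$ whose points are at least $2^{y+1}$ apart. Then
$\mathcal N(y)\le n2^{-y-1}$.

Fix an integer $\ell\in[0,y_\star]$ and suppose $r=\mathcal N(\ell)-2\ge1$.
Take a largest subset for $y=\ell$ and delete its first and last points. The
remaining $r+1$ knots lie in nonadjacent dyadic intervals
$E_0,\dots,E_r\subseteq\overline{\mathcal K}$ of length $2^\ell$. Points of
$E_{i-1}$ and $E_i$ are at most $3g_i$ apart. Apply \eqref{eq:lip} with $z$ in
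one of these two intervals and $x$ in the other, and then with the roles
reversed. This shows that the pattern is tied, so \eqref{eq:budget} holds.

Put $\psi(y)=\frac54y-\phi(y)$. Its slope is $3/4$ below $y_\star/2$ and $7/4$
above. Inequality \eqref{eq:budget} becomes
\[
 r\{\phi(\ell)-c_0\}\le W+\sum_i\{\psi(y_i)-\psi(\ell)\}
 =W+\int_\ell^\infty\psi'(t)\,\#\{i:y_i\ge t\}\,dt .
\]
The integral over $[\ell,\ell+2]$ is at most $4r$. For an integer $y>\ell$, we
have $\#\{i:y_i\ge y+1\}\le\mathcal N(y)$. Indeed, the selected knots just to
the left of these gaps, together with the last selected knot, are at least
$2^{y+1}$ apart. Let $s_y$ be the slope of $\psi$ on $(y+1,y+2)$. Then
\begin{equation}\label{eq:scales}
 \{\mathcal N(\ell)-2\}\{\phi(\ell)-c_0-4\}\le W+\sum_{y>\ell}s_y\mathcal N(y).
\end{equation}
When $\phi(\ell)>c_0+4$, this also holds trivially if $\mathcal N(\ell)\le2$.

\medskip\noindent\emph{Step 5: solving the recursion.}
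Put $\ell_0=2c_0+9$ and $\Sigma(\ell)=W+y_\star+\sum_{y>\ell}s_y\mathcal N(y)$.
Suppose first that $y_\star\ge2\ell_0$. For $\ell_0\le\ell\le y_\star-\ell_0$,
let
\[
 j(\ell)=2\{\phi(\ell)-c_0-4\}=\min(\ell,y_\star-\ell)-\ell_0+1,
\]
an integer in $[1,y_\star]$. By \eqref{eq:scales},
$\mathcal N(\ell)\le2\Sigma(\ell)/j(\ell)$, and so
\[
 \Sigma(\ell-1)=\Sigma(\ell)+s_\ell\mathcal N(\ell)
 \le\Sigma(\ell)\{1+2s_\ell/j(\ell)\}.
\]
We have $2s_\ell=3/2$ for $\ell\le y_\star/2-2$, and $2s_\ell=7/2$ otherwise.
The map $j$ is injective on each side of $y_\star/2$. Absorbing the factor for
$\ell=y_\star/2-1$ into $C$, we obtain
\[
 \Sigma(\ell_0-1)\le C\,\Sigma(y_\star-\ell_0)
 \prod_{j=1}^{y_\star}\Bigl(1+\frac3{2j}\Bigr)\Bigl(1+\frac7{2j}\Bigr)
 \le Cy_\star^5\,\Sigma(y_\star-\ell_0).
\]
Moreover, $\Sigma(y_\star-\ell_0)\le W+y_\star+2^{\ell_0}n/L$. Hence
\[
 \mathcal N(\ell_0)\le C\Lambda^5(W+n/L).
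\]
If $y_\star<2\ell_0$, the same bound holds because
$\mathcal N(\ell_0)\le n\le Cn/L$.

By maximality, $1+\mathcal N(\ell_0)$ intervals of length $2^{\ell_0+2}$ cover
$\mathcal K$. On $\Omega_1$, each contains at most $C\Lambda$ knots. The choice
of $L$ gives $W+n/L\le C\Lambda^{4/3}(H^2n)^{1/3}$. Thus
$|\mathcal K|\le C\Lambda^{22/3}(H^2n)^{1/3}$, which is enough.
\end{proof}

\subsection{Proofs of the calibration bounds}

\begin{lemma}[From levels to calibration]\label{lem:bridge}
On the event of Lemma~\ref{lem:dev}, let $K$ be converged and $M\ge1$. Put
$\omega=\hw^{(K)}$ and $v=\omega\wedge M$. Then, summing over the level sets
$B$ of $\omega$,
\[
 \sum_B\hel\{p_v(B),q_v(B)\}\le C\{J_KM\epsilon+P_n(\omega-M)_+\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ consist of $B_0=\{\omega<1/n\}$ and the $J_K\ge1$ remaining
level sets. These are intervals. By \eqref{eq:kkt},
$\hp_\omega(B)=\hq_{\hw^{(K-1)}}(B)$ for each of them. Hence
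\[
 \sum_{B\in\mathcal P}|\hp_v(B)-\hq_v(B)|
 \le\|v-\omega\|_{n,1}+\|v-\hw^{(K-1)}\|_{n,1}\le2P_n(\omega-M)_++n^{-3}.
\]
Lemma~\ref{lem:dev} and the triangle inequality for $\sqrt\hel$ now give
\[
 \sum_{B\in\mathcal P}\hel\{p_v(B),q_v(B)\}
 \le6(J_K+1)M\epsilon+6P_n(\omega-M)_++3n^{-3}.
\]
The level sets inside $B_0$ contribute at most
$p_v(B_0)+q_v(B_0)\le3/n+2\hel\{p_v(B_0),q_v(B_0)\}$ in total. Since
$\epsilon\ge1/n$, the lemma follows.
\end{proof}

In the next two proofs we work on the events of Lemma~\ref{lem:dev} and of
Theorem~\ref{thm:levels}, the latter with $\delta/2$ in place of $\delta$.
There,
\begin{equation}\label{eq:Jeps}
 J_K\epsilon\le C\varrho^{1/3}\Lambda^{10}(H/N)^{2/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
Take $M=\max_i\hw^{(K)}(T_i)\ge1$ in Lemma~\ref{lem:bridge}. Then $v=\omega$,
and the sum equals $\Cal_{\rm H}^2(\omega)$. Apply \eqref{eq:Jeps}.
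\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=16\kappa\Lambda$. The assumption on $N$ ensures that $M\epsilon\le1$ and
$\kappa^2\epsilon\le1$.

\medskip\noindent\emph{Empirical mass above $M$.}
Let $v_k=\hw^{(k)}\wedge M$ and $D_k=P_n(\hw^{(k)}-M)_+$. By
Lemma~\ref{lem:dev}, $\E_\nu v_k\le2+2M\epsilon\le4$. Condition~\ref{A1} then
gives $\|\Bs v_k\|_{\psi_1}\le4\kappa$. For any interval $A$,
Lemma~\ref{lem:dev} also gives
\[
 \hq_{v_k}(A)\le2q_{v_k}(A)+2M\epsilon,\qquad
 \hp_1(A)\ge\tfrac12p_1(A)-\epsilon .
\]
Apply Lemma~\ref{lem:compare} with $v\equiv M$, followed by \eqref{eq:tail}:
\[
 D_{k+1}\le\gamma D_k+2\E_\nu(\Bs v_k-M/4)_++3M\epsilon
 \le\gamma D_k+16\kappa e^{-\Lambda}+3M\epsilon\le\gamma D_k+4M\epsilon .
\]
Since $D_0=0$, we have $D_k\le4HM\epsilon$ for all $k$.

Now fix a converged $K$. Write $\omega=\hw^{(K)}=v+\zeta$, where $v=v_K$ and
$\zeta=(\omega-M)_+$. Put $G=\E_\nu(\Bs v\mid\omega)$. Because
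$\Bs\omega=\Bs v+\gamma\Ps\zeta$,
\begin{equation}\label{eq:split}
 \Cal_2(\omega)\le\|G-v\|_2+\|\zeta\|_2+\|\Ps\zeta\|_2 .
\end{equation}

\medskip\noindent\emph{The truncated part.}
Since $v\le M$, we have $|G-v|\le2\sqrt M\,|\sqrt G-\sqrt v|+(G-M)_+$. The
quantity $\|\sqrt G-\sqrt v\|_2^2$ is the sum in Lemma~\ref{lem:bridge}.
Conditional Jensen and \eqref{eq:tail} give $\|(G-M)_+\|_2\le8\kappa/n$.
Therefore
\[
 \|G-v\|_2\le CM\sqrt{(J_K+H)\epsilon}.
\]

\medskip\noindent\emph{The excess.}
The function $\zeta$ is nondecreasing and attains its maximum at some $T_i$, so
$\|\zeta\|_\infty\le nD_K$. By Lemma~\ref{lem:dev},
$\E_\nu\zeta\le2D_K+2nD_K\epsilon\le4n\epsilon D_K$. Thus
\[
 \|\zeta\|_2\le(\|\zeta\|_\infty\E_\nu\zeta)^{1/2}\le2n\sqrt\epsilon\,D_K.
\]
Condition~\ref{A1} and \eqref{eq:tail} with $t=0$ give
$\|\Ps\zeta\|_2\le2\kappa\E_\nu\zeta\le8n\sqrt\epsilon\,D_K$.

Substituting into \eqref{eq:split} yields
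\[
 \Cal_2(\omega)\le CM\bigl\{\sqrt{J_K\epsilon}+\sqrt{H\epsilon}
 +Hn\epsilon^{3/2}\bigr\}.
\]
The third term dominates the second. The theorem now follows from
\eqref{eq:Jeps} and the definitions of $M$ and $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Condition on the labels, with $n_0$ zeros and $n_1$ ones. Flipping the labels
and reversing the score preserves the number of levels. So, for the count, we
may assume $1\le n_1\le n_0$; the case $n_1=0$ is trivial. We apply
Proposition~\ref{prop:levels} with $\gamma=0$, taking the zeros as the offline
sample and the ones as the initial sample. Its proof conditions on the initial
sample and does not use absolute continuity.

At each distinct score $t_j$ of a zero, put
\[
 u_j=\frac{n_0}{n_1}\,\frac{\widehat f(t_j)}{1-\widehat f(t_j)} .
\]
The last fraction is the ratio of ones to zeros in the fitted block of $t_j$.
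Hence $u_j\in\{0\}\cup[1/n_0,n_0]$. For $j<d$,
\[
 n_1\sum_{l\le j}(b_l-a_lu_l)=\#\{i:Y_i=1,\ T_i\le t_j\}
 -\sum_{i:\,Y_i=0,\,T_i\le t_j}\frac{\widehat f(T_i)}{1-\widehat f(T_i)} .
\]
A complete block contributes zero to the right side. An initial segment of a
block has label mean at least the block value, so its contribution is
nonnegative. A terminal segment has mean at most the block value, so a block
with value below $1$ ends at the score of a zero. Thus \eqref{eq:kkt} holds for
$j<d$, including the equality case. The proposition, with $\omega^-=\omega$,
bounds the number of values of $\widehat f$ in $(0,1)$ by
$C\Lambda^9n^{1/3}$.

For a level set $B$ with value $f$, let $p=\Pr(T\in B)$ and
$q=\Pr(T\in B,Y=1)$. Their empirical versions satisfy $\hq=f\hp$. By
\eqref{eq:vc} for intervals, $\hel(q,fp)\le C\Lambda/n$ for all $B$ at once. If
$p>0$, the contribution of $B$ to the squared calibration error is
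$(q-fp)^2/p\le4\hel(q,fp)$. Sum over $B$, allowing failure probability
$\delta/2$ for each of the two events.
\end{proof}

\subsection{Proof of the oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $v$, and put $M=1+\|v\|_\infty$ and $s=\lceil N^{1/3}\rceil$. Rounding $v$
down to multiples of $M/s$ changes it by at most $MN^{-1/3}$. So we may assume
that $v\le M$ has at most $s$ values. Let $\alpha=\|v-w_\pi\|_1$, so that
$\|\Bs v-v\|_1\le2\alpha$. Define
\[
 \Xi=\sup_A|\hq_v(A)-q_v(A)|+\sup_A|\hp_v(A)-p_v(A)|
     +M\sup_A|\hp_1(A)-p_1(A)|,
\]
where $A$ ranges over unions of at most $2s$ intervals. These sets have VC
dimension $O(s)$, and the multiplier $v$ is fixed. The uniform-entropy maximal
inequality \citep[Theorems~2.6.4 and~2.14.1]{vdvw} therefore gives
$(\E\Xi^2)^{1/2}\le CM\sqrt{s/N}\le CMN^{-1/3}$.

Let $D_k=P_n(\hw^{(k)}-v)_+$ and $\omega=\hw^{(K)}$. Lemma~\ref{lem:compare}
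gives $D_{k+1}\le\gamma D_k+2\alpha+\Xi$. Since $D_0\le1$ and $P_n\omega=1$,
\[
 D_K\le\gamma^K+H(2\alpha+\Xi),\qquad
 \|\omega-v\|_{n,1}=2D_K+P_nv-1\le2D_K+\alpha+\Xi .
\]
Each set $\{|\omega\wedge M-v|>t\}$ is a union of at most $2s$ intervals.
Integrating over $t\in[0,M]$ gives
$\|\omega\wedge M-v\|_1\le\|\omega-v\|_{n,1}+\Xi$.

It remains to bound $(\omega-M)_+$. Let $Z$ be the supremum of
$p_1(A)/\hp_1(A)$ over intervals $A$ that are unbounded above and contain some
$T_i$. Every nonempty set $\{\omega>t\}$ is of this kind, so
$\E_\nu(\omega-M)_+\le ZD_K$. With $U_i$ as in Appendix~\ref{app:levels}, let
$O_1\le\dots\le O_n$ be the ordered values of $1-U_i/n$, and let $O_{n+1}=1$.
If $A$ contains exactly $k$ of the $T_i$, then $p_1(A)\le O_{k+1}$. Hence
$Z\le2n\max_{k\le n+1}O_k/k$. Uniform spacings are exchangeable, so $O_k/k$ is
a reverse martingale. Doob's inequality gives $\E Z^2\le16n^2\E O_1^2\le32$.

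Altogether, $\|\omega-w_\pi\|_1\le(2+Z)D_K+2\alpha+2\Xi$. Take expectations,
apply Cauchy--Schwarz, and minimize over $v$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Both MDPs have one action, and the score increases strictly along the listed
states. Let $Z_j$ be the number of initial draws equal to $j$.

\medskip\noindent(a) Let $r=\lfloor c_1(n/\log n)^{1/3}\rfloor$ for a small
$c_1>0$. The states are $1,\dots,r,*$, every transition leads to $*$, and
\[
 \nu(j)=\frac1{2r},\quad\omega_0(j)=\frac14+\frac{j}{2(r+1)},\qquad
 \nu(*)=\frac12,\quad\omega_0(*)=\frac32 .
\]
By Bernstein's inequality, with probability tending to one, $0<a_j\le1/r$ and
\[
 |Z_j/(na_j)-\omega_0(j)|\le C\sqrt{r\log n/n}<1/\{4(r+1)\}
 \qquad\text{for all }j\le r.
\]
On this event, at every iteration, the ratios $b_j/a_j=(1-\gamma)Z_j/(na_j)$
are strictly increasing and below $1$. Since $a$ and $b$ both sum to one,
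$b_*/a_*>1$. Each state is therefore its own level set, and
\[
 \Cal_2^2(\hw^{(K)})\ge\frac{(1-\gamma)^2}{2r}\sum_{j\le r}
 \Bigl\{\frac{Z_j}{na_j}-\omega_0(j)\Bigr\}^2 .
\]
The variable $Z_j$ is independent of $a_j$ and is binomial with point masses at
most $C\sqrt{r/n}$. So, for small $c_2>0$ and large $n$, the event
$|Z_j-na_j\omega_0(j)|\le c_2\sqrt{n/r}$ has probability at most $1/10$. By
Markov's inequality, with probability at least $4/5$ it occurs for at most half
of the $j$. Then $\Cal_2^2\ge c(1-\gamma)^2r/n$, which proves (a).

\medskip\noindent(b) Let $r=\lfloor\{m/(9\log m)\}^{1/2}\rfloor$. The states
are $1,\dots,2r,*$. Odd states have $\nu(j)=\mu_{0,\pi}(j)=1/m$. Even states
have $\nu(j)=1/(4r)$ and $\mu_{0,\pi}(j)=0$. From every state, the next state
has law $\beta$, where $\beta(j)=j\nu(j)/(2r)$ for $j\le2r$. All three laws put
their remaining mass on $*$. For large $m$ we have $\nu(*)\ge1/2$, so all
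densities are at most $2$. Also $\beta(*)\ge\nu(*)$.

With probability tending to one as $m\to\infty$, $Z_j\le\log m$ for all
$j\le2r$, and at least $r/4$ odd states have $Z_j=0$. The first claim follows
from $\Pr(Z_j\ge k)\le1/k!$. The second follows from Chebyshev's inequality,
because the events $\{Z_j=0\}$ for odd $j$ are negatively correlated and their
probability tends to $e^{-1}$. Fix $m$ and such a vector of counts.

Let $n\to\infty$. Every row of the empirical transition matrix converges to
$\beta$, and the successor term of $b$ is $\gamma$ times an average of these
rows. Hence, in probability and uniformly over iterations, $a_j\to\nu(j)$,
$\E_\nu\hw^{(K)}\to1$, and
\[
 b_j/a_j\to j/(4r)+Z_j/2\qquad(j\le2r).
\]
The limit of $b_*/a_*$ is at least $3/4$. In the limit, an odd state $j$ with
$Z_j\ge1$ violates monotonicity with $j+1$. Their pooled value lies strictly
between $j/(4r)$ and
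\[
 \frac{j+1}{4r}+\frac{2rZ_j}m<\frac{j+2}{4r}.
\]
After these poolings the sequence is strictly increasing, so it is the isotonic
fit. All the comparisons are strict, and there are finitely many count vectors.
So the blocks are the same for finite $n$, with probability tending to one.

Each odd state with $Z_j=0$ is then its own level set. At such a state,
$\hw^{(K)}\to j/(4r)$ while $\Bs\hw^{(K)}\to j/(4r)+1/2$. Thus
$\Cal_2^2(\hw^{(K)})\ge r/(64m)$ with probability at least $1/2$ once
$n\ge n_0(m)$, where we take $n_0(m)\ge m$. This proves (b).
\end{proof}

\end{document}
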